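# CONVERGENCE RATES WITH SHARP EXPONENTS FOR A SUBGRADIENT METHOD IN TOPOLOGY OPTIMIZATION OF SHEETS IN CONTACT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the subgradient method of Petersson and Patriksson for discretized stiffest sheet problems with unilateral contact, in which the design is recovered by averaging the solutions to linear subproblems. Their theorem gives convergence, without a rate, for harmonic step lengths and bounded subgradients.

For step lengths $1/(a+bk^\theta)$, $0<\theta\le1$, whose sum after $l$ iterations is $\tau_l$, we prove that the averaged design lies within $O(\tau_l/l+\tau_l^{-1/2})$ of the optimal set. Zero design volumes are allowed, and no boundedness or nondegeneracy assumption is made on the iterates or the solution. Examples show that neither exponent can be improved. The best worst-case order within this family of step lengths is therefore $l^{-1/3}$, whereas duality gap estimates give $l^{-1/4}$.

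Under a regularity condition, which always holds for positive lower design bounds, the errors in the displacements and in a delayed average of the designs are of the order of the step length, provided that $\theta<1$ or $b$ is small enough. For $\theta=1$ this gives $O(1/l)$. The constants depend on the discretized problem.

**Key words:** optimum sheet; unilateral contact; subgradient optimization; ergodic convergence; rate of convergence

## 1 INTRODUCTION

In this paper we determine how fast the subgradient method of Petersson and Patriksson [1] produces an optimal design. We first recall the method and review what is known about its convergence.

### 1.1 Recovery of designs by averaging

The discretized stiffest sheet problem is a saddle point problem which is convex quadratic in the displacements and linear in the element volumes. The method of Reference 1 applies subgradient optimization to the maximum of the potential energy over all designs. An iteration requires one continuous knapsack problem and one projection, but no equilibrium analysis. The knapsack solutions do not converge in general, so the design is taken to be their average.

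Theorem 4.3 of Reference 1 assumes that the step lengths are $1/(a+bk)$ and that the subgradients stay bounded. It concludes that the displacements converge to an optimal vector, and that the distance from the averaged design to the optimal set tends to zero.

Averaging of this kind goes back to Shor [2]. Larsson, Patriksson and Strömberg extended it to convex programs [3] and general convex-concave saddle problems [4], and Gustavsson, Patriksson and Strömberg [5] introduced weights which favour late iterates. Ways of avoiding the boundedness assumption are also known; see, e.g., Reference 6.

### 1.2 Rates of convergence

Rates for averaged subproblem solutions are usually derived from a duality gap. With suitable step lengths and weights, the gap over a bounded set is $O(l^{-1/2})$ after $l$ iterations [7, 8]. Under strong convexity, which here corresponds to positive lower design bounds, the gap is $O(l^{-1})$ and the iterates are within $O(l^{-1/2})$ of the solution; see Bach [9] and Grimmer and Li [10]. Since the stiffness typically falls off quadratically from its maximum, these gaps locate the design to within $l^{-1/4}$ and $l^{-1/2}$, respectively.

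Faster rates are known under additional structure. Supittayapornpong, Huang and Neely [11] use delayed averages in Lagrangean relaxation with a unique multiplier. They obtain objective and feasibility errors $O(l^{-1})$ when the dual function has linear growth and $O(l^{-2/3})$ when it has quadratic growth. Wirth, Peña and Pokutta [12] prove $O(l^{-2})$ bounds for the Frank–Wolfe method with predetermined steps under growth conditions. Through the duality of Reference 9, this concerns maxima of quadratics with a common positive definite Hessian. Davis, Drusvyatskiy and Jiang [13] analyze subgradient methods near an active manifold, which for max-functions presupposes strict complementarity.

In topology optimization the Hessians differ and may be singular, the solutions need not be unique, and strict complementarity may fail. Our main result, Theorem 4.1, allows for all of this. Theorem 4.2 gives a faster rate for a class of regular problems, which includes all problems with positive lower bounds and some with voids. Table I compares the resulting orders with those which follow from References 7–10.

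**Table I.** Orders of the errors after $l$ iterations, with step lengths $1/(a+bk^\theta)$.

| Problems | Error in | Gap estimates | This paper |
|---|---|---|---|
| all | design | $l^{-1/4}$ | $l^{-1/3}$ |
| all | stiffness | $l^{-1/2}$ | $l^{-2/3}$ |
| positive lower bounds | design, displacements | $l^{-1/2}$ | $l^{-1}$ |
| positive lower bounds | stiffness | $l^{-1}$ | $l^{-2}$ |

In the first two rows $\theta=1/3$, and in the last two $\theta=1$ with $b$ small enough. The last three rows use the average over the latter half of the iterations. In the second row it is blended with a small amount of a fixed design.

The comparison concerns the subgradient scheme with averaging. Methods which also take projection steps in the design space attain a gap of $O(1/l)$ in general [14]. Our constants depend on the data and may grow rapidly with the dimension, so the results do not conflict with dimension-free lower complexity bounds.

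The main tool is a merit function for which the error term of a subgradient step is of third order in the step length, instead of second. Its construction is inspired by the perceptron cycling theorem of Block and Levin [15], whose proof is an induction over subspaces spanned by the data. The use of that theorem to obtain $O(1/l)$ rates for averages is due to the literature on herding [16]. Those results concern linear pieces, and here we must also handle curvature and projections.

### 1.3 Preview

Section 2 states the problem and the algorithm. Section 3 proves that the displacements converge and constructs the merit function. The rates are established in Section 4. Section 5 shows by examples that the exponents for the design error cannot be improved.

## 2 FORMULATION OF THE PROBLEM

### 2.1 The finite element discretized problem

As in Reference 1, we seek a saddle point of

$$\Pi(u,h)=\tfrac12u^TK(h)u-f^Tu,\qquad K(h)=\sum_{i=1}^mh_iK_i,$$

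over the nonempty sets

$$\mathcal U=\{u\in\Re^n\mid \nu_j^Tu\le g_j,\ j=1,\dots,r\},\qquad \mathcal H=\{h\in\Re^m\mid 1^Th=V,\ \underline h\le h\le\overline h\}.$$

The matrices $K_i$ are symmetric and positive semidefinite, $\underline h\ge0$, and $\|\nu_j\|=1$. We assume that $K(h^\circ)$ is positive definite for some $h^\circ\in\mathcal H$. The normals $\nu_j$ need not be orthogonal.

The saddle points form a nonempty, compact and convex set $\mathcal U^*\times\mathcal H^*$ (Reference 17, Section VII.4), with saddle value $\Pi^*$. Put

$$\psi(u)=\max_{h\in\mathcal H}\Pi(u,h),\qquad \mathcal H(u)=\arg\max_{h\in\mathcal H}\Pi(u,h),\qquad \varphi(h)=\inf_{u\in\mathcal U}\Pi(u,h).$$

The function $\psi$ is coercive, $\mathcal U^*$ is its set of minimizers over $\mathcal U$, and $\mathcal H^*$ is the set of maximizers of the stiffness $\varphi$ over $\mathcal H$.

We write $d_A$ for the distance to a set $A$, and $\|e\|_h^2=e^TK(h)e$. Let $D$ be the diameter of $\mathcal U^*$, and let $B=\{u\mid d_{\mathcal U^*}(u)\le1\}$. We fix $L>0$ and $G\ge1$ such that

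$$\|K(h)\|\le L,\qquad \|K(h)u-f\|\le G,\qquad \forall h\in\mathcal H,\ u\in B.$$

Note that $\|K(h)e\|^2\le L\|e\|_h^2$. The letter $c$ denotes positive constants which may change between occurrences. They never depend on the iteration counters.

We shall use Hoffman's bound [18]: if $Y=\{y\mid Ay\le q\}$ is nonempty, then $d_Y(y)\le c\|\max\{0,Ay-q\}\|$ for all $y$.

### 2.2 The algorithm

Given $u^1\in\mathcal U$, the algorithm is

$$h^k\in\mathcal H(u^k),\qquad \xi^k=K(h^k)u^k-f,\qquad u^{k+1}=P_{\mathcal U}(u^k-\alpha_k\xi^k).\tag{1}$$

Any choice of $h^k$ is allowed. The Euclidean projection satisfies

$$y-P_{\mathcal U}(y)=\sum_j\lambda_j\nu_j,\qquad\lambda\ge0,\tag{2}$$

where $\lambda_j>0$ only for constraints that are active at $P_{\mathcal U}(y)$. From Section 4 on we use

$$\alpha_k=\frac1{a+bk^\theta},\qquad a\ge0,\quad b>0,\quad 0<\theta\le1,\tag{3}$$

and write $\tau_l=\sum_{k\le l}\alpha_k$. The rule of Reference 1 is the case $\theta=1$, for which $\tau_l$ is of order $\log l$. For $\theta<1$ it is of order $l^{1-\theta}$. In either case $\alpha_k\le2\alpha_l$ whenever $k\ge l/2$.

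If $h\in\mathcal H(u)$ and $\xi=K(h)u-f$, then for every $z$,

$$\xi^T(u-z)=\psi(u)-\Pi(z,h)+\tfrac12\|u-z\|_h^2.\tag{4}$$

Since the projection is nonexpansive, it follows for $z\in\mathcal U$ that

$$\|u^{k+1}-z\|^2\le\|u^k-z\|^2-2\alpha_k[\psi(u^k)-\psi(z)]-\alpha_k\|u^k-z\|_{h^k}^2+\alpha_k^2\|\xi^k\|^2.\tag{5}$$

We abbreviate $d_k=d_{\mathcal U^*}(u^k)$ and $\Delta_k=\psi(u^k)-\Pi^*\ge0$.

### 2.3 The structure of the optimal set

Fix a point $\hat u$ in the relative interior of $\mathcal U^*$, and let $M$ be the subspace parallel to the affine hull of $\mathcal U^*$. For $0\le\varepsilon\le1$ put

$$\mathcal U^*_\varepsilon=(1-\varepsilon)\,\mathcal U^*+\varepsilon\hat u.$$

These subsets of $\mathcal U^*$ grow as $\varepsilon$ decreases, and every point of $\mathcal U^*$ is within $\varepsilon D$ of $\mathcal U^*_\varepsilon$.

**Definition 2.1 (Tight and slack)** *A vertex $v$ of $\mathcal H$ is* tight *if $\Pi(\hat u,v)=\Pi^*$. Constraint $j$ is* tight *if $\nu_j^T\hat u=g_j$. All other vertices and constraints are* slack.

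**Lemma 2.1** *(a) Let $v$ be a tight vertex. Then $\Pi(z,v)=\Pi^*$ for all $z\in\mathcal U^*$, and $K(v)d=0$ and $f^Td=0$ for all $d\in M$. In particular, $\gamma_v=K(v)z-f$ is the same for all $z\in\mathcal U^*$.*

*(b) A tight constraint $j$ is active on all of $\mathcal U^*$, and $\nu_j\perp M$.*

*(c) There is a $\delta>0$ such that, for all $z\in\mathcal U^*_\varepsilon$ and all slack $v$ and $j$,*

$$\Pi(z,v)\le\Pi^*-\varepsilon\delta,\qquad\nu_j^Tz\le g_j-\varepsilon\delta.$$

**Proof** A convex function which attains its maximum over a convex set at a relative interior point is constant on the set. This gives (b), and shows that $\Pi(\cdot,v)$ is constant on $\mathcal U^*$ for tight $v$. Its first and second derivatives along $M$ then vanish, and (a) follows since $K(v)$ is positive semidefinite. For (c), choose $\delta$ so that the inequalities hold at $\hat u$ with $\varepsilon=1$, and use convexity. ■

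## 3 CONVERGENCE OF THE DISPLACEMENTS

### 3.1 Convergence of the whole sequence

The step lengths (3) are not square summable when $\theta\le1/2$, so the usual proof that $\{u^k\}$ has a limit does not apply. The structure of $\mathcal U^*$ provides a substitute.

**Theorem 3.1 (Convergence of the displacements)** *Let $\{u^k\}$ be generated by (1) with any positive step lengths such that $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$. Then $\{\xi^k\}$ is bounded, $\{u^k\}$ converges to a point $u^*\in\mathcal U^*$, and*

$$\|u^k-u^*\|\le c\,\varepsilon_k,\qquad\text{where}\quad\varepsilon_k=\sup_{j\ge k}\{d_j+\alpha_j\}.$$

**Proof** We first show, by the classical argument, that $d_k\to0$. Let $z$ be the point of $\mathcal U^*$ nearest to $u^k$. Then $\|\xi^k\|^2\le2G^2+2L\|u^k-z\|^2_{h^k}$. Once $\alpha_k\le1/(2L)$, (5) gives

$$d_{k+1}^2\le d_k^2-2\alpha_k\Delta_k+2G^2\alpha_k^2.$$

Fix $\varepsilon>0$. By coercivity there is an $\eta>0$ such that $\Delta_k\ge\eta$ whenever $d_k\ge\varepsilon$. For large $k$ we thus have $d_{k+1}^2\le d_k^2-\eta\alpha_k$ if $d_k\ge\varepsilon$, and $d_{k+1}^2\le2\varepsilon^2$ otherwise. Since $\sum\alpha_k=\infty$, eventually $d_k^2\le2\varepsilon^2$. Hence $d_k\to0$, the iterates eventually lie in $B$, and $\{\xi^k\}$ is bounded.

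Next, let $P$ be the orthogonal projector onto $M$, and let $R_0=2G^2/\delta$. Fix a large $k$, write $\varepsilon=\varepsilon_k$, and choose $z\in\mathcal U^*_{R_0\varepsilon}$ with $\|u^k-z\|\le(1+R_0D)\varepsilon$. For $j\ge k$ we have $\|(I-P)(u^j-z)\|\le d_j\le\varepsilon$. We claim that $\|P(u^j-z)\|$ is nonincreasing for $j\ge k$.

The point $y=u^j-\alpha_j\xi^j$ is a convex combination of points $u^j-\alpha_j\xi_v$, where $v$ is a vertex of the face $\mathcal H(u^j)$ and $\xi_v=K(v)u^j-f$. If $v$ is tight, then $P\xi_v=0$. If $v$ is slack, then (4) and Lemma 2.1(c) give

$$\xi_v^TP(u^j-z)\ge2G^2\varepsilon-G\varepsilon\ge G^2\alpha_j.$$

In both cases $\|P(u^j-\alpha_j\xi_v-z)\|\le\|P(u^j-z)\|$, and so $\|P(y-z)\|\le\|P(u^j-z)\|$.

Now consider a constraint $i$ with $\lambda_i>0$ in (2). If it is tight, then $P\nu_i=0$. If it is slack, then $\nu_i^TP(u^{j+1}-z)\ge2G^2\varepsilon-\varepsilon\ge0$. Therefore $(y-u^{j+1})^TP(u^{j+1}-z)\ge0$, which implies $\|P(u^{j+1}-z)\|\le\|P(y-z)\|$. This proves the claim.

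It follows that $\|u^j-z\|\le(2+R_0D)\varepsilon_k$ for all $j\ge k$. Since $\varepsilon_k\to0$, the sequence is Cauchy, its limit lies in $\mathcal U^*$, and the estimate holds. ■

### 3.2 A merit function

The term $\alpha_k^2\|\xi^k\|^2$ in (5) accounts for the zigzagging of the iterates across the kinks of $\psi$. We remove it by ignoring those components of the error which are already of the size of a step.

Let $\mathcal A$ be the finite set consisting of the vectors $\gamma_v$ and $\nu_j$ for tight $v$ and $j$. All of them have norm at most $G$. Let $\mathcal S$ be the family of subspaces spanned by subsets of $\mathcal A$, including $\{0\}$, and let $Q_S$ be the orthogonal projector onto $S^\perp$.

Choose $\sigma>0$ such that $\|Q_Sx\|\ge\sigma$ whenever $S\in\mathcal S$ and $x\in\mathcal A\setminus S$. Define $0=\rho_0<\rho_1<\dots<\rho_n$ by

$$\sigma^2(\rho_{p+1}^2-\rho_p^2)=9G^2(G+\rho_p)^2,$$

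and put $\rho=G+\rho_n$. The merit function is

$$\Phi_\alpha(e)=\max_{S\in\mathcal S}\left\{\|Q_Se\|^2+\alpha^2\rho_{\dim S}^2\right\}.\tag{6}$$

It is convex in $e$ and nondecreasing in $\alpha>0$, and

$$\|e\|^2\le\Phi_\alpha(e)\le\|e\|^2+\rho^2\alpha^2.\tag{7}$$

**Lemma 3.1** *Suppose that $S$, of dimension $p$, attains the maximum in $\Phi_\alpha(w)$. Then $\|w-Q_Sw\|\le\alpha\rho_p$, and*

$$|x^TQ_Sw|\ge3G(G+\rho_p)\alpha,\qquad\forall x\in\mathcal A\setminus S.$$

**Proof** The first inequality follows by comparing $S$ with $\{0\}$. For the second, compare $S$ with $S'=S+\Re x$:

$$\frac{(x^TQ_Sw)^2}{\|Q_Sx\|^2}=\|Q_Sw\|^2-\|Q_{S'}w\|^2\ge\alpha^2(\rho_{p+1}^2-\rho_p^2).\qquad■$$

Put $R=G\rho/\delta$ and $c_0=\max\{L\rho^2,2G\rho\}$.

**Lemma 3.2 (Descent with a third order error)** *Let $0<\alpha\le1/R$, $u\in\mathcal U\cap B$, $h\in\mathcal H(u)$, and $u^+=P_{\mathcal U}(u-\alpha[K(h)u-f])$. Then, for every $z\in\mathcal U^*_{R\alpha}$,*

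$$\Phi_\alpha(u^+-z)\le\Phi_\alpha(u-z)-\tfrac\alpha2\|u-z\|_h^2+c_0\alpha^3,\tag{8}$$

$$\Phi_\alpha(u^+-z)\le\Phi_\alpha(u-z)-2\alpha[\psi(u)-\Pi^*]+c_0\alpha^2.\tag{9}$$

**Proof** We first show that the projection does not increase the merit function. Let $y=u-\alpha[K(h)u-f]$ and $w^+=u^+-z$. Let $S$ attain the maximum in $\Phi_\alpha(w^+)$, and consider a constraint with $\lambda_j>0$ in (2).

If it is tight, then $\nu_j^Tw^+=0$, so $|\nu_j^TQ_Sw^+|\le\alpha\rho_{\dim S}$. Lemma 3.1 then forces $\nu_j\in S$, whence $\nu_j^TQ_Sw^+=0$. If it is slack, then $\nu_j^TQ_Sw^+\ge R\alpha\delta-\alpha\rho\ge0$. Thus $(y-u^+)^TQ_Sw^+\ge0$, which gives $\|Q_Sw^+\|\le\|Q_S(y-z)\|$ and

$$\Phi_\alpha(u^+-z)\le\Phi_\alpha(y-z).$$

It remains to bound $\Phi_\alpha(y-z)$. This quantity is convex in $h$, while the right-hand sides of (8) and (9) are affine in $h$. We may therefore assume that $h=v$ is a vertex of $\mathcal H(u)$. Put

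$$e=u-z,\quad\xi=K(v)u-f,\quad w=e-\alpha\xi,\quad E=\|e\|_v^2,\quad\Delta=\psi(u)-\Pi^*\ge0.$$

Now let $S$ attain the maximum in $\Phi_\alpha(w)$, and write $Q=Q_S$ and $\eta=G+\rho_{\dim S}\le\rho$. Since $Qe=Qw+\alpha Q\xi$,

$$\Phi_\alpha(w)-\Phi_\alpha(e)\le\|Qw\|^2-\|Qe\|^2\le-2\alpha\,\xi^TQw.\tag{10}$$

By Lemma 3.1, $\|e-Qw\|\le\alpha\eta$. Hence, by (4),

$$\xi^TQw\ge\Delta+\tfrac12E+[\Pi^*-\Pi(z,v)]-G\eta\alpha.\tag{11}$$

The bracket is nonnegative, so (10) and (11) give (9). For (8) it suffices to show that

$$\xi^TQw\ge\tfrac14E-\tfrac12L\rho^2\alpha^2.$$

There are three cases.

*(i) $v$ is slack.* The bracket in (11) is at least $R\alpha\delta\ge G\eta\alpha$, so $\xi^TQw\ge E/2$.

*(ii) $v$ is tight and $\gamma_v\in S$.* Since $\xi=\gamma_v+K(v)e$ and $Q\gamma_v=0$,

$$\xi^TQw=E-(K(v)e)^T(e-Qw)\ge E-\sqrt{LE}\,\rho\alpha\ge\tfrac12E-\tfrac12L\rho^2\alpha^2.$$

*(iii) $v$ is tight and $\gamma_v\notin S$.* Lemma 3.1 gives $|\gamma_v^Te|\ge3G\eta\alpha-G\eta\alpha=2G\eta\alpha$. On the other hand, expanding $\Pi(\cdot,v)$ about $z$ gives $\gamma_v^Te=\Delta-E/2$, so $|\gamma_v^Te|\le\Delta+E/2$. Thus $G\eta\alpha\le\frac12(\Delta+E/2)$, and (11) yields $\xi^TQw\ge E/4$. ■

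## 4 CONVERGENCE OF THE DESIGNS

From now on the step lengths are given by (3), and $u^*$ is the limit from Theorem 3.1.

### 4.1 The averaging scheme

For $s\le l$ and $N=l-s+1$, define

$$h(s,l)=\frac1N\sum_{k=s}^lh^k,\qquad\Omega(s,l)=\max_{s\le k\le l}\frac{\|u^k-u^{l+1}\|}{N\alpha_l},\qquad E(s,l)=\frac1N\sum_{k=s}^l\|u^k-u^*\|^2_{h^k}.$$

The simple average of Reference 1 is $h(l)=h(1,l)$. We also use the *delayed average*

$$\tilde h(l)=h(\lfloor l/2\rfloor+1,\,l).$$

Let $\mathcal C$ be the normal cone of $\mathcal U$ at $u^*$.

**Lemma 4.1** *For all sufficiently large $s$ and all $l\ge s$, we have $h(s,l)\in\mathcal H(u^*)$ and*

$$K(h(s,l))u^*-f=p-\nu-\frac1N\sum_{k=s}^lK(h^k)(u^k-u^*)\tag{12}$$

*for some $\nu\in\mathcal C$ and some $p$ with $\|p\|\le\Omega(s,l)$. Moreover,*

$$d_{\mathcal H^*}(h(s,l))\le c\left[\Omega(s,l)+\sqrt{E(s,l)}\right].\tag{13}$$

**Proof** There are finitely many vertices and constraints. Hence, for large $k$, $\mathcal H(u^k)\subseteq\mathcal H(u^*)$, and every constraint active at $u^{k+1}$ is active at $u^*$. By (2), $(u^k-u^{k+1})/\alpha_k-\xi^k$ then belongs to $\mathcal C$.

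Averaging gives (12), with $p$ the mean of $(u^k-u^{k+1})/\alpha_k$. With $x^k=u^k-u^{l+1}$, summation by parts gives

$$Np=\frac{x^s}{\alpha_s}+\sum_{k=s+1}^l\left(\frac1{\alpha_k}-\frac1{\alpha_{k-1}}\right)x^k.$$

The coefficients are nonnegative and sum to $1/\alpha_l$, so $\|p\|\le\Omega(s,l)$.

The saddle point conditions say that $\mathcal H^*=\{h\in\mathcal H(u^*)\mid f-K(h)u^*\in\mathcal C\}$, which is a system of linear inequalities in $h$. Hoffman's bound gives $d_{\mathcal H^*}(h)\le c\,d_{\mathcal C}(f-K(h)u^*)$ for $h\in\mathcal H(u^*)$. The last term of (12) has norm at most $\sqrt{LE(s,l)}$, and (13) follows. ■

**Lemma 4.2** *If $d_{\mathcal H^*}(\tilde h(k))\le\zeta_k$ for all $k$, where $\{\zeta_k\}$ is nonincreasing, then $d_{\mathcal H^*}(h(l))\le\frac1l\sum_{k\le l}\zeta_k$. Furthermore, for $0<\beta<1$,*

$$\frac1l\sum_{k\le l}\tau_k^{-\beta}\le\frac{\tau_l^{-\beta}}{1-\beta}.$$

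**Proof** With $l_0=l$ and $l_{j+1}=\lfloor l_j/2\rfloor$, we have $l\,h(l)=\sum_j(l_j-l_{j+1})\tilde h(l_j)$, the sum being over $l_j\ge1$. The first statement follows from the convexity of $d_{\mathcal H^*}$. The second follows from $\tau_k\ge(k/l)\tau_l$ for $k\le l$. ■

### 4.2 A rate for all problems

**Theorem 4.1 (Rate of convergence of the overall scheme)** *Let $\{u^k\}$ and $\{h^k\}$ be generated by (1), (3), from any starting point in $\mathcal U$. Then $\{u^k\}$ converges to a point in $\mathcal U^*$, and*

$$d_{\mathcal H^*}(h(l))=O\!\left(\frac{\tau_l}l+\frac1{\sqrt{\tau_l}}\right),\qquad d_{\mathcal H^*}(\tilde h(l))=O\!\left(\alpha_l+\frac1{\sqrt{\tau_l}}\right).$$

*Both distances are thus $O(l^{-\min\{\theta,(1-\theta)/2\}})$ for $\theta<1$, and $O((\log l)^{-1/2})$ for $\theta=1$. The choice $\theta=1/3$ gives $O(l^{-1/3})$.*

**Proof** Let $l$ be large and $s=\lfloor l/2\rfloor+1$, and write $\Omega=\Omega(s,l)$ and $E=E(s,l)$. In view of Theorem 3.1, (13) and Lemma 4.2, it suffices to prove that

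$$\Omega=O(1/\tau_l),\qquad E=O(1/\tau_l+\alpha_l^2).\tag{14}$$

For $\theta<1$ the first estimate is immediate, since the iterates are bounded and $\tau_l=O(N\alpha_l)$.

For $\theta=1$ we compare with the proximal point method. Let $q=\lceil\sqrt l\,\rceil$ and $y^q=u^q$. For $k\ge q$, let $y^{k+1}$ minimize $\psi(y)+\|y-y^k\|^2/(2\alpha_k)$ over $\mathcal U$. The optimality of $y^{k+1}$ gives

$$\|y^{k+1}-u^k\|^2\le\|y^k-u^k\|^2-2\alpha_k[\psi(y^{k+1})-\psi(u^k)].$$

Adding (5) with $z=y^{k+1}$, we get $\|u^{k+1}-y^{k+1}\|^2\le\|u^k-y^k\|^2+G^2\alpha_k^2$. Hence $\|u^k-y^k\|=O(l^{-1/4})$, uniformly in $k\ge q$.

Güler [19] shows that the proximal point iterates of a closed convex function with a minimizer $u^*$ satisfy

$$\|y^{k+1}-y^k\|\le\frac{\alpha_k\|y^q-u^*\|}{\alpha_q+\dots+\alpha_k}.$$

For $s\le k\le l$ the denominator is at least $c\log l$, while $\sum_{k=s}^l\alpha_k=O(1)$. Therefore $\|u^k-u^{l+1}\|=O(1/\log l)$ for these $k$. Since $N\alpha_l$ is bounded away from zero, $\Omega=O(1/\tau_l)$.

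To estimate $E$, put $z=(1-R\alpha_s)u^*+R\alpha_s\hat u$, which lies in $\mathcal U^*_{R\alpha_k}$ for all $k\ge s$. We sum (8) over $s\le k\le l$, using (7) and the monotonicity of $\Phi_\alpha$ in $\alpha$:

$$\frac12\sum_{k=s}^l\alpha_k\|u^k-z\|^2_{h^k}\le\|u^s-z\|^2-\|u^{l+1}-z\|^2+\rho^2\alpha_s^2+c_0N\alpha_s^3.$$

The difference of squares is at most $c\|u^s-u^{l+1}\|\le cN\alpha_l\Omega$. Divide by $N\alpha_l$, and recall that $\alpha_s\le2\alpha_l$ and $1/N=O(\alpha_l)$. The mean of $\|u^k-z\|^2_{h^k}$ is then seen to be $O(\Omega+\alpha_l^2)$. Since $\|z-u^*\|\le RD\alpha_s$, the same is true of $E$. ■

With (5) in place of (8), this argument would give $\sqrt{\alpha_l}$ instead of $\alpha_l$, and hence at best the order $l^{-1/4}$.

### 4.3 Regular problems

We next give a condition under which the term $\tau_l^{-1/2}$ disappears.

**Definition 4.1 (Regularity)** *The problem is* regular *if there is a $\bar u\in\mathcal U^*$ such that*

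$$\ker K(h^*)\subseteq\ker K(h),\qquad\forall h^*\in\mathcal H^*,\ h\in\mathcal H(\bar u).$$

The condition holds if every optimal design has a positive definite stiffness matrix, and in particular if $\underline h>0$. Neither uniqueness of the design nor strict complementarity is needed in that case.

It also covers problems with voids. Suppose that all optimal designs have the same void elements. Suppose also that, for some $\bar u\in\mathcal U^*$, the strain energy density in those elements is strictly below the threshold in the optimality conditions (the multiplier of the volume constraint). Then every $h\in\mathcal H(\bar u)$ vanishes on the void elements, and the problem is regular.

**Lemma 4.3 (An error bound)** *For a regular problem there is a $\mu>0$, depending only on the data, with the following property. If $u\in\mathcal U\cap B$, $z\in\mathcal U^*$, $h^*\in\mathcal H^*$ and $\Delta=\psi(u)-\Pi^*$, then*

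$$\mu\,d_{\mathcal U^*}(u)^2\le\Delta^2+\|u-z\|^2_{h^*}\qquad\text{and}\qquad\mu\,d_{\mathcal U^*}(u)^2\le\Delta.\tag{15}$$

**Proof** By Lemma 2.1, $\mathcal H^*\subseteq\mathcal H(\hat u)\subseteq\mathcal H(\bar u)$. Hence the matrices $K(h^*)$, $h^*\in\mathcal H^*$, have a common null space $Z$, and $K(v)$ vanishes on $Z$ for every tight $v$. By compactness of $\mathcal H^*$, $d_Z(e)\le c\|e\|_{h^*}$ uniformly in $h^*$. Lemma 2.1(a) also gives $\|u-z\|_{h^*}=\|u-\hat u\|_{h^*}$.

Put $e=u-\hat u$ and $\varepsilon=\Delta+\|e\|_{h^*}$. We have

$$\Delta\ge\Pi(u,h^*)-\Pi^*=(K(h^*)\hat u-f)^Te+\tfrac12\|e\|^2_{h^*},$$

where the linear term is nonnegative because $\hat u$ minimizes $\Pi(\cdot,h^*)$ over $\mathcal U$. It follows that $\|e\|_{h^*}^2\le2\Delta$ and $-f^Te\le c\varepsilon$.

Let $y$ be the projection of $u$ onto the polyhedron

$$Y=\{y\in\mathcal U\mid y-\hat u\in Z,\ f^T(y-\hat u)\ge0\},$$

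which contains $\hat u$. Hoffman's bound gives $\|u-y\|\le c\varepsilon$. Since $\psi$ is Lipschitz on bounded sets, $\Delta'=\psi(y)-\Pi^*\le c\varepsilon$.

Put $t=\Delta'/(\Delta'+\delta)$ and $y'=(1-t)y+t\hat u\in Y$. For tight $v$,

$$\Pi(y',v)=\Pi^*-f^T(y'-\hat u)\le\Pi^*.$$

For slack $v$, convexity gives $\Pi(y',v)\le\Pi^*+(1-t)\Delta'-t\delta=\Pi^*$. Thus $y'\in\mathcal U^*$, and $d_{\mathcal U^*}(u)\le\|u-y'\|\le c\varepsilon$. This is the first inequality. The second follows from it, since $\Delta\le G$ and $\|e\|^2_{h^*}\le2\Delta$. ■

**Theorem 4.2 (Rate of convergence for regular problems)** *Let the problem be regular. There is a $b_0>0$, depending only on the data, such that the following holds for the algorithm (1), (3) whenever $\theta<1$ or $b\le b_0$:*

$$\|u^k-u^*\|=O(\alpha_k),\qquad d_{\mathcal H^*}(\tilde h(l))=O(\alpha_l),\qquad d_{\mathcal H^*}(h(l))=O(\tau_l/l).$$

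*For $\theta=1$ and $b\le b_0$, these orders are $1/k$, $1/l$ and $(\log l)/l$.*

**Proof** We take $b_0=\mu/128$. For large $k$ define

$$W_k=\min\{\Phi_{\alpha_k}(u^k-z)\mid z\in\mathcal U^*_{R\alpha_k}\}.$$

By (7),

$$d_k^2\le W_k\le2d_k^2+c\alpha_k^2.\tag{16}$$

We show that there is an integer $N$ such that, for every large $k$,

$$W_{k+j}\le\left(1-\tfrac{\mu}{32}j\alpha_k\right)W_k+c\alpha_k^3\qquad\text{for }j=1\text{ or }j=N.\tag{17}$$

Let $z$ attain the minimum in $W_k$, and put $e=u^k-z$. Then $\|e\|^2\le W_k$, and $z$ is admissible in the definition of every later $W_i$.

Suppose first that $\Delta_k\ge c_0\alpha_k$. Then (9) and (15) give $W_{k+1}\le W_k-\mu\alpha_kd_k^2$. By (16), this implies (17) with $j=1$.

Suppose next that $\Delta_k<c_0\alpha_k$. For $i\ge k$, inequality (5) with the reference point $u^k$ gives

$$\|u^{i+1}-u^k\|^2\le\|u^i-u^k\|^2+c_1^2\alpha_k^2,\qquad c_1^2=2c_0+G^2.$$

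Hence

$$\|u^i-u^k\|\le c_1\sqrt N\,\alpha_k,\qquad k\le i\le k+N.\tag{18}$$

For $k\ge N$ it follows that $\Omega(k,k+N-1)\le4c_1/\sqrt N$. Also, $E(k,k+N-1)\to0$ as $k\to\infty$. By (13) we can therefore fix $N$ so large that, for all large $k$ in this case, the design $h'=h(k,k+N-1)$ satisfies $\|K(h')-K(h^*)\|\le\mu/4$ for some $h^*\in\mathcal H^*$. Then (15) and (16) give

$$\|e\|_{h'}^2\ge\mu d_k^2-\Delta_k^2-\tfrac\mu4W_k\ge\tfrac\mu4W_k-c\alpha_k^2.$$

We now sum (8) over $k\le i<k+N$. In this range $\alpha_i\ge\alpha_k/2$, and (18) gives $\|u^i-z\|^2_{h^i}\ge\frac12\|e\|^2_{h^i}-c\alpha_k^2$. Hence

$$W_{k+N}\le W_k-\tfrac18N\alpha_k\|e\|^2_{h'}+c\alpha_k^3,$$

which yields (17) with $j=N$.

Under the hypothesis on $\theta$ and $b$, we have $1/\alpha_{i+1}-1/\alpha_i\le\mu/128$ for large $i$. Thus $\alpha_k/\alpha_{k+j}\le1+x$, where $x=\mu j\alpha_k/128$. Since $(1+x)^2(1-4x)\le1-2x$, the numbers $X_k=W_k/\alpha_k^2$ satisfy

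$$X_{k+j}\le\left(1-\tfrac{\mu}{64}\alpha_k\right)X_k+c\alpha_k\le\max\{X_k,\,64c/\mu\}.$$

So $X_k$ is bounded along a sequence of indices with gaps at most $N$. One iteration moves $u^k$ by at most $G\alpha_k$, and therefore $d_k=O(\alpha_k)$ for the whole sequence. Theorem 3.1 now gives $\|u^k-u^*\|=O(\alpha_k)$.

For $s=\lfloor l/2\rfloor+1$ it follows that

$$\Omega(s,l)=O(1/l),\qquad E(s,l)=O(\alpha_l^2).\tag{19}$$

The estimates for the designs follow from (13) and Lemma 4.2. ■

### 4.4 The stiffness of the averaged design

When volumes may vanish, an averaged design can be a mechanism, for which $\varphi=-\infty$. We guard against this by blending it with $h^\circ$.

**Theorem 4.3 (Convergence of the stiffness)** *Consider the algorithm (1), (3), and put $\varepsilon_l=1/(1+\tau_l)$. Then*

$$\Pi^*-\varphi\big((1-\varepsilon_l)\tilde h(l)+\varepsilon_lh^\circ\big)=O(\alpha_l^2+1/\tau_l),$$

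*which is $O(l^{-2/3})$ for $\theta=1/3$. If $K(h^*)$ is positive definite for all $h^*\in\mathcal H^*$, and $\theta<1$ or $b\le b_0$, then*

$$\Pi^*-\varphi(\tilde h(l))=O(\alpha_l^2).$$

**Proof** Let $l$ be large, let $\Omega$ and $E$ be as in (14), and put $x=u-u^*$ for $u\in\mathcal U$. Expand $\Pi(\cdot,\tilde h(l))$ about $u^*$ and insert (12). We have $\nu^Tx\le0$ and

$$(u^k-u^*)^TK(h^k)x\le\|u^k-u^*\|_{h^k}^2+\tfrac14\|x\|^2_{h^k}.$$

Therefore

$$\Pi(u,\tilde h(l))\ge\Pi^*-E-\Omega\|x\|+\tfrac14\|x\|^2_{\tilde h(l)}.\tag{20}$$

Since $K(h^\circ)$ is positive definite, $\Pi(u,h^\circ)\ge\Pi^*-c+\|x\|^2/c$. Combining the two inequalities and minimizing over $\|x\|$, we find that the blended design has stiffness at least $\Pi^*-E-c\varepsilon_l-c\Omega^2/\varepsilon_l$. The first statement follows from (14).

Under the second hypothesis, $K(\tilde h(l))$ is uniformly positive definite for large $l$. Then (20) gives $\varphi(\tilde h(l))\ge\Pi^*-E-c\Omega^2$, and (19) applies. ■

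## 5 SHARPNESS OF THE RATES

The examples below are instances of the problem in Section 2.1; we do not claim that they arise from a triangulated sheet. We assume that $h^k$ is always a vertex, as it is when computed by the greedy algorithm of Reference 1.

**Theorem 5.1 (Lower bounds)** *Let $a$, $b$ and $\theta$ in (3) be given.*

*(a) There is a regular problem for which, from any starting point, $d_{\mathcal H^*}(h(l))$ lies between two positive multiples of $\tau_l/l$ for all large $l$.*

*(b) For every $\beta>1/2$ there are a problem and a starting point for which $d_{\mathcal H^*}(h(l))$ is not $O(\tau_l^{-\beta})$.*

By Lemma 4.2, the terms $\alpha_l$ and $\tau_l^{-1/2}$ in the bounds for the delayed average likewise cannot be replaced by $o(\alpha_l)$ or by $\tau_l^{-\beta}$ with $\beta>1/2$.

In both examples $\mathcal H$ is the unit simplex, so each iteration selects one element. Further, $u=(u_0,x)$, $\mathcal U=\{u\mid u_0\le1\}$ and $f=(2,0)$. Multiplying all $K_i$ and $f$ by a positive number has the same effect on the iterates as multiplying all step lengths by it. We may therefore rescale $a$ and $b$ by a common factor.

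### 5.1 The effect of the step length

**Proof of Theorem 5.1(a)** Let $x$ be a scalar, and let

$$K_1=\begin{pmatrix}1&1\\1&5\end{pmatrix},\qquad K_2=\begin{pmatrix}1&-2\\-2&4\end{pmatrix}.$$

The unique saddle point is $u^*=(1,0)$, $h^*=(2/3,1/3)$, and $K(h^*)$ is positive definite. After rescaling, $b\le\min\{b_0,1/2\}$. Theorem 4.2 then gives the upper bound, and shows that $s_k=x^k/\alpha_k$ is bounded.

The first component of $\xi^k$ tends to $-1$, so eventually $u_0^k=1$. Then $u^T(K_1-K_2)u=6x+x^2$. For large $k$, element 1 is thus selected if $x^k>0$, and element 2 if $x^k<0$. The update is

$$x^{k+1}=x^k-\alpha_k(h_1^k-2h_2^k+\kappa_kx^k),$$

where $\kappa_k=5$ for element 1 and $\kappa_k=4$ for element 2.

Put $b_k=1/\alpha_k-1/\alpha_{k-1}\in[0,1/2]$. Dividing the update by $\alpha_k$ and summing by parts gives

$$l\,[2h_2(l)-h_1(l)]=O(1)+\sum_{k=2}^l(\kappa_k-b_k)\alpha_ks_k.\tag{21}$$

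We have $s_{k+1}=s_k-1+o(1)$ after element 1, and $s_{k+1}=s_k+2+o(1)$ after element 2. Once the errors are smaller than $0.02$, the sequence $\{s_k\}$ enters the interval $[-1.02,\,2.02]$ and stays there. From then on, element 2 is selected at least once in every four iterations.

A selection of element 2 contributes at least $-4.08\alpha_k$ to the sum in (21). It is followed by a selection of element 1 with $s_{k+1}\ge0.96$, which contributes at least $4.32\alpha_{k+1}$. The remaining terms are nonnegative, and $\alpha_{k+1}/\alpha_k\to1$. The right-hand side of (21) is therefore at least $c\tau_l$ for large $l$. Since $2h_2^*-h_1^*=0$, the lower bound follows. ■

### 5.2 The effect of degeneracy

The second example adapts the familiar chain of convex quadratic inequalities whose error bound has exponent exponentially small in the length of the chain; cf. Wang and Pang [20].

**Proof of Theorem 5.1(b)** For $\theta<1/3$ the statement follows from (a), so let $\theta\ge1/3$. Then $\alpha_k=O(\tau_k^{-1/2})$. We may assume that $\alpha_1\le1/2$, and that $\beta$ is irrational and less than $1$. Put

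$$\beta_i=2^{1-i}\beta,\qquad\eta_i=1-2\beta+2^{2-i}\beta.$$

Then $\eta_2=1-\beta$, $\eta_{i+1}=\eta_i-\beta_i$, and no $\eta_i$ is zero. Choose $m\ge3$ such that $\eta_m<0$. With $x\in\Re^m$, define

$$u^TK_1u=u_0^2+x_1^2,\qquad u^TK_iu=(u_0-x_{i-1})^2+x_i^2,\quad i=2,\dots,m.$$

The matrix $K(h)$ is positive definite for $h>0$. The point $u=(1,0)$ is optimal, and the only optimal design is $h^*=(1,0,\dots,0)$.

We start from $u_0=1$ and $x=(1,\dots,1)$. Then $u_0^k=1$ and $x^k\in[0,1]^m$ for all $k$. With the convention $h^k_{m+1}=0$,

$$x_i^{k+1}=x_i^k+\alpha_k\left[h_{i+1}^k(1-x_i^k)-h_i^kx_i^k\right].\tag{22}$$

We shall use two elementary facts. First, an inequality between all partial sums of two sequences is preserved when both sequences are multiplied by the same nonnegative, nonincreasing weights. Second, $\sum_{k\le l}\alpha_k\tau_k^{\eta-1}$ lies between $\tau_l^\eta$ and $\tau_l^\eta/\eta$ if $0<\eta\le1$, and is bounded if $\eta<0$.

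Suppose that $d_{\mathcal H^*}(h(l))=O(\tau_l^{-\beta})$. Then $\sum_{k\le l}(1-h_1^k)\le c\sum_{k\le l}\tau_k^{-\beta}$, and hence

$$\sum_{k\le l}\alpha_k(1-h_1^k)=O(\tau_l^{1-\beta}).\tag{23}$$

We first deduce that

$$x_i^l=O(\tau_l^{-\beta_i}),\qquad i=2,\dots,m.\tag{24}$$

Summing (22) for $i=1$ gives $\sum_{k\le l}\alpha_kh_1^kx_1^k=O(\tau_l^{1-\beta})$. By (23), for large $l$, the iterations $k\le l$ with $h_1^k=1$ and $\tau_k\ge\tau_l/2$ have total step length at least $\tau_l/4$. At one of them, therefore, $x_1^k\le c\tau_l^{-\beta}$, and also $\alpha_k\le c\tau_l^{-1/2}$.

Since element 1 is selected at this iteration, $(x_i^k)^2\le2x_{i-1}^k+(x_1^k)^2$ for $i\ge2$. Induction gives $x_i^k\le c\tau_l^{-\beta_i}$ for all $i$.

At later iterations $x_m$ does not increase. For $i<m$, the component $x_i$ increases only when element $i+1$ is selected. This requires $(1-x_i)^2+x_{i+1}^2\ge1$, and so $x_i\le x_{i+1}^2$. Thus

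$$\sup_{j\ge k}x_i^j\le\max\Big\{x_i^k,\ \sup_{j\ge k}(x_{i+1}^j)^2+\alpha_k\Big\}.$$

Since $\beta_i<1/2$ for $i\ge2$, downward induction on $i$ proves (24).

Now let $S_i(l)=\sum_{k\le l}\alpha_kh_i^k$. We claim that $S_i(l)=O(\tau_l^{\max\{\eta_i,0\}})$ for $2\le i\le m$. For $i=2$ this follows from (23). For $2\le i<m$, summing (22) and using (24) gives

$$S_{i+1}(l)\le c+c\sum_{k\le l}\alpha_kh_i^k\tau_k^{-\beta_i}.$$

If $\eta_i<0$, the right-hand side is bounded. If $\eta_i>0$, then $S_i(l)\le c\sum_{k\le l}\alpha_k\tau_k^{\eta_i-1}$, and applying the weights $\tau_k^{-\beta_i}$ gives

$$S_{i+1}(l)\le c+c\sum_{k\le l}\alpha_k\tau_k^{\eta_{i+1}-1}.$$

This proves the claim. In particular $S_m$ is bounded, so

$$x_m^{l+1}=\prod_{k\le l}(1-\alpha_kh_m^k)\ge e^{-2S_m(l)}$$

is bounded away from zero. This contradicts (24). ■

## 6 CONCLUSIONS

We have turned the convergence theorem of Reference 1 into a rate theorem, for a larger family of step lengths and without the boundedness assumption. For the original harmonic rule, the design error is $O((\log l)^{-1/2})$, and the exponent cannot be improved in general. Changing the step lengths to order $k^{-1/3}$ reduces the error to $O(l^{-1/3})$ for every problem, at the same cost per iteration. No other rule of the form (3) has a better worst-case exponent.

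For regular problems the harmonic rule, with $b$ small enough, gives the order $1/l$ when the averaging is delayed. The simple average can lose a factor $\log l$, which is consistent with the advantage of late averaging observed in the computations of Reference 1.

The results concern the distance to the optimal set, and do not assert that the averages converge to a single design when that set contains several. The dependence of the constants on the mesh remains to be determined.
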